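# Certifying Proxy Variables without Assumptions on the Unmeasured Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy variables of unmeasured confounders can be selected from data by rank tests. Existing rules assume that the hidden variables are confounders, that their number is known, and that there are no others. In this paper, we ask when the covariance matrix itself can rule out the alternatives, including hidden mediators. We call an effect *certified* if it has the same value in every rank-faithful linear acyclic model of the data, whatever its hidden variables. We first give a selection rule and an estimator that are sound in this class. We then consider data generated by $q$ confounders that affect all observed variables, with $2q$ disconnected negative controls among them. For such data we give a necessary and sufficient graphical criterion. Generically, the effect is certified if the criterion holds, and every real number is a possible effect if it fails. Finally, we show that the number $2q$ is optimal, and that no causal graph with fewer than $2q+3$ treatments generically allows a nonzero effect to be certified.

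## 1. Introduction

Unmeasured confounding is a central obstacle to estimating causal effects from observational data. Proximal causal learning addresses it with two sets of proxy variables, the negative control exposures (NCE) and the negative control outcomes (NCO) (Kuroki & Pearl, 2014; Miao et al., 2018). Their validity is usually argued from subject knowledge.

Kummerfeld et al. (2022) selected proxies of one confounder by tetrad tests. Xie et al. (2024) gave two rank rules, $\mathcal R1$ and $\mathcal R2$, for several treatments and $q$ confounders. These methods need no knowledge about the proxies, but they need much knowledge about the variables that were never measured. In a gene expression study, a hidden factor may be a batch effect, which should be removed. It may also be a pathway through which the gene acts, which should be kept. As we show below, the two cases can satisfy the same rank constraints. When can proxy selection be trusted if nothing is assumed about the hidden variables?

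The closest results do not answer this question.

- Conditional independence can certify effects under arbitrary hidden structure (Mani et al., 2006; Zhang, 2008; Entner et al., 2013; Perković et al., 2018). However, a confounder that affects every variable leaves no conditional independence.
- Tetrad constraints do not certify instrumental variables (Silva & Shimizu, 2017).
- Frot et al. (2019) remove a low-rank term and then learn a graph, assuming that the term comes from confounders.
- Dong et al. (2024) use rank constraints and allow hidden mediators. They require that no hidden variable lies in a triangle, whereas here every observed edge forms a triangle with every confounder.
- Dai et al. (2026) treat arbitrary hidden structure, using non-Gaussianity.

Our contributions are as follows.

1. We give a rule that selects $2q$ proxies from the covariance matrix, with $q$ unknown. Every rank-faithful model then contains $q$ hidden variables for which these proxies are valid (Proposition 1).
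2. We give a graphical criterion under which these hidden variables are not affected by the treatment and the total effect is certified (Theorem 1). The effect is a sum of products of proxy estimators.
3. We prove that the criterion is complete in the model of Xie et al. with $2q$ disconnected negative controls, even with additional local confounding. If it fails, the covariance matrix places no restriction on the effect (Theorem 2).
4. We determine the least number of treatments that allows a nonzero effect to be certified (Theorem 3).

## 2. Preliminaries

### 2.1. Notations

We write $\Sigma_{A,B}$ for a cross-covariance matrix and $\Sigma_{A,B\cdot C}=\Sigma_{A,B}-\Sigma_{A,C}\Sigma_{C,C}^{-1}\Sigma_{C,B}$. Rank, column space and pseudoinverse are denoted by $\mathrm{rk}$, $\mathrm{col}$ and $^+$. The parents of $v$ are $\mathrm{pa}(v)$. The set $\mathrm{An}(A)$ of ancestors of $A$ includes $A$.

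We use m-separation and maximal ancestral graphs (MAGs) as in Richardson & Spirtes (2002). A **directed MAG** has edges $\to$ and $\leftrightarrow$, no directed cycle, and no directed path between the ends of a bidirected edge. Any two nonadjacent vertices in it are m-separated by some set. Every DAG is a directed MAG. Two MAGs are **equivalent** if they have the same m-separations.

For an edge $u\to w$, let $\Delta(u,w)$ contain $u$ and all vertices joined to $u$ by a bidirected path inside $\mathrm{pa}(w)$. The edge is **visible** if some vertex not adjacent to $w$ has an edge with an arrowhead at a member of $\Delta(u,w)$ (Zhang, 2008). In a DAG, this means that some parent of $u$ is not adjacent to $w$.

### 2.2. Proximal Causal Learning

Let $X$ be the treatment of interest and $Y$ the outcome. Sets $Z$ and $W$ are valid NCE and NCO for hidden variables $U$ if $Z\perp\!\!\!\perp Y\mid(U,X)$ and $W\perp\!\!\!\perp(X,Z)\mid U$. For $|Z|=|W|=|U|$, the extended proxy variables estimator of Xie et al. (2024) is

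$$\frac{\det\Sigma_{\{X\}\cup Z,\ \{Y\}\cup W}}{\det\Sigma_{\{X\}\cup Z,\ \{X\}\cup W}}.\tag{1}$$

### 2.3. Model Definition

The observed set $V$ consists of $p$ treatments and $Y$. A **linear model** has an acyclic graph $\mathcal G$ with directed and bidirected edges, whose vertices are $V$ and finitely many hidden variables. Each variable satisfies $v=\sum_{u\to v}\Lambda_{vu}u+\varepsilon_v$. The error covariance $\Omega$ is positive definite, and $\Omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. The total effect of $u$ on $v$ is $\beta_{u\to v}=[(I-\Lambda)^{-1}]_{vu}$. Only covariances are used, so the errors may be taken to be Gaussian.

**Definition 1 (Certified effect).** An *explanation* of a covariance matrix $\Sigma$ on $V$ is a linear model that generates $\Sigma$ and is rank-faithful. That is, every constraint $\mathrm{rk}\,\Sigma_{A,B}\le r$ with $A,B\subseteq V$ that holds in $\Sigma$ holds for all parameters on its graph. The effect of $X$ on $Y$ is *certified* if all explanations give it the same value. It is *unrestricted* if every real number is its value in some explanation.

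Our soundness results concern all explanations. For completeness, we consider data generated by

$$V=\Lambda V+\Gamma U+\varepsilon,\qquad \mathrm{Cov}(U)=I_q,\quad \mathrm{Cov}(U,\varepsilon)=0,\quad q\ge1.\tag{2}$$

Here all entries of $\Gamma$ are free, and $(\Lambda,\mathrm{Cov}\,\varepsilon)$ are the parameters of a directed MAG $\mathcal M_0$ on $V$ in which $Y$ has no children. The model of Xie et al. is the case where $\mathcal M_0$ is a DAG. Bidirected edges allow further confounding. We have $\Sigma=\Sigma_0+LL^\top$, where $\Sigma_0$ is generated by $\mathcal M_0$ and $L=(I-\Lambda)^{-1}\Gamma$ is an arbitrary matrix with $q$ columns. Almost every parameter value is rank-faithful.

**Goal:** Given only $\Sigma$, decide whether the effect of $X$ on $Y$ is certified, and compute it if so. The analyst does not know $q$, the graph, or that Equation (2) holds.

## 3. Selecting Proxy Variables with Arbitrary Hidden Variables

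In this section, we give the selection rule. All proofs are in Appendix A.

**$\mathcal R4$.** Let $q\ge1$, let $N\subseteq V\setminus\{X,Y\}$ have $2q$ elements, and put $O=V\setminus N$. Accept $N$ if the following conditions hold.

1. $\mathrm{rk}\,\Sigma_{V\setminus B,\,B}\le q$ for every $B\subseteq N$ with $|B|=q+1$.
2. There are distinct $i,j\in O$ and a set $C\subseteq O\setminus\{i,j\}$ such that, for $N^+=N\cup\{i,j\}$,
$$\Sigma_{N^+,N^+\cdot C}=\Psi+FF^\top .$$
Here $\Psi$ is positive diagonal, and $F$ is a real matrix with $q$ columns, any $q$ rows of which are linearly independent.
3. For a split of $N$ into halves $Z$ and $W$, the **adjusted covariance**
$$S=\Sigma_{O,O}-\Sigma_{O,W}\Sigma_{Z,W}^{-1}\Sigma_{Z,O}$$
is positive definite.

Under conditions 1 and 2, $S$ exists, is symmetric, and does not depend on the split. Condition 2 can be checked with the explicit formula in the proof of Lemma 4.

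**Proposition 1 (Validity of the selected proxies).** *If $\mathcal R4$ accepts $N$, then every explanation of $\Sigma$ has a set $H$ of $q$ hidden vertices with the following properties.*

- *(a) $H$ m-separates each member of $N$ from all other observed variables. In particular, any two halves of $N$ are valid NCE and NCO for $H$.*
- *(b) $S=\Sigma_{O,O\cdot H}$.*
- *(c) For distinct $u,v\in O$ and $K\subseteq O\setminus\{u,v\}$, we have $S_{u,v\cdot K}=0$ if and only if $K\cup H$ m-separates $u$ and $v$.*

The idea extends a result of Silva et al. (2006), who showed that the three tetrad constraints on four correlated variables force one vertex that separates them.

**Remark 1.** The rank equalities alone do not suffice. Following the spider graphs of Sullivant et al. (2010), take a hidden $h$, and for each observed $v$ a hidden $g_v$ with $g_v\to h$, $g_v\to v$ and $h\to v$. Off its diagonal, $\Sigma$ generically agrees with an indefinite matrix of rank two. The rank equalities in $\mathcal R4$ hold with $q=2$. Yet no two hidden vertices satisfy (a): they must include $h$, and conditioning on $h$ connects its parents.

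## 4. Identifiability with Second-Order Statistics

Proposition 1 does not say that $H$ consists of confounders, or that $H$ contains all confounders. In this section, we determine when the effect is nevertheless certified.

### 4.1. Identification of the Causal Effect

***A Motivating Example:*** The running example of Xie et al. (2024, Figure 3) has edges $X_1\to X_2\to Y$ and $X_4\to X_5\to X_6\to Y$, a further treatment $X_3$, and one hidden $U$ pointing to all seven variables. Their rule $\mathcal R1$ accepts $X_1$ and $X_6$ as proxies for $X_2\to Y$.

Now reverse $U\to X_2$ and $X_1\to X_2$. This only reorders the ancestral clique $\{U,X_1,X_2\}$, so the new graph generates the same covariance matrices. In the new graph $U$ is a mediator and $X_2$ is exogenous. The naive regression coefficient is then correct, and (1) is generically wrong. Adding more disconnected negative controls does not help. To exclude the reversal, the data must force an arrowhead at the treatment.

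**Definition 2 (Certification criterion).** A directed MAG $\mathcal M$ satisfies the *certification criterion* for $(X,Y)$ if, in every directed MAG equivalent to $\mathcal M$,

- (i) some edge has an arrowhead at $X$, and
- (ii) every directed path from $X$ to $Y$ begins with a visible edge.

Condition (ii) is the amenability condition used for covariate adjustment (Perković et al., 2018). We do not require an adjustment set to exist.

Let $\mathcal M$ be a directed MAG on $O$. For an edge $u\to v$, put $P=\mathrm{pa}(v)\setminus\{u\}$ and define

$$\lambda_{vu}=\frac{\det\Sigma_{\{u\}\cup P\cup Z,\ \{v\}\cup P\cup W}}{\det\Sigma_{\{u\}\cup P\cup Z,\ \{u\}\cup P\cup W}},\qquad
\beta^{\mathcal M}=\sum_{\pi}\ \prod_{(u\to v)\in\pi}\lambda_{vu}.\tag{3}$$

The sum runs over the directed paths $\pi$ from $X$ to $Y$ in $\mathcal M$. Each $\lambda_{vu}$ is the estimator (1) with covariates $P$. For $A,B\subseteq O$ of equal size, Schur's formula gives

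$$\det\Sigma_{A\cup Z,\,B\cup W}=\det\Sigma_{Z,W}\,\det S_{A,B}.\tag{4}$$

Hence $\lambda_{vu}$ is the coefficient of $u$ in the regression of $v$ on $\mathrm{pa}(v)$, computed from $S$.

**Theorem 1 (Soundness).** *Suppose that $\mathcal R4$ accepts $N$, and that the vanishing partial covariances of $S$ are exactly the m-separations of a directed MAG $\mathcal M$ that satisfies the certification criterion. Then, in every explanation of $\Sigma$, no member of $H$ is a descendant of $X$, and $\beta_{X\to Y}=\beta^{\mathcal M}$.*

Theorem 1 does not assume Equation (2). For its converse, we use the following condition on the generating model.

**Assumption 1.** The graph $\mathcal M_0$ has a set $N$ of $2q$ isolated vertices other than $X$ and $Y$.

Given $U$, these treatments are independent of each other and of all other observed variables. The analyst need not know which treatments they are.

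**Theorem 2 (Necessary and sufficient condition).** *Assume Equation (2) and Assumption 1, and let $\mathcal M$ be $\mathcal M_0$ with $N$ removed. For almost every parameter value:*

- *(a) If $\mathcal M$ satisfies the certification criterion, then the hypotheses of Theorem 1 hold, and the effect is certified.*
- *(b) Otherwise the effect is unrestricted. This remains true if we admit only explanations in which $Y$ has no children.*

**Example 1.** Let $\mathcal M$ have the edges $X_1\to X\leftarrow X_2$ and $X\to Y$. Every equivalent directed MAG has the collider at $X$ and the visible edge $X\to Y$. The effect is therefore certified and equals (1), with the halves of $N$ as NCE and NCO. The observed variables generically satisfy no conditional independence at all.

**Example 2.** Add $X_1\to Y$ to Example 1. The effect is still certified, and (3) uses $X_1$ as a covariate. If $X_2\to Y$ is added as well, then $X\to Y$ is no longer visible and the effect is unrestricted.

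**Example 3.** Let $X$ be isolated in $\mathcal M$. Then (ii) holds, but (i) fails. The proxy estimate is zero, yet the effect is unrestricted, since $X$ may act entirely through the hidden variables.

### 4.2. Algorithm

These results give the following procedure.

---

**Proxy-Cert algorithm**

1. Given $\Sigma$, $X$ and $Y$, list the sets $N$ of any even size that $\mathcal R4$ accepts.
2. For each $N$, compute $S$. Look for a directed MAG whose m-separations are the vanishing partial covariances of $S$.
3. If such a MAG satisfies the certification criterion, return the halves of $N$ as NCE and NCO, and (3) as the effect. If this happens for no $N$, return NA.

---

**Corollary 1 (Correctness).** *Any value returned by Proxy-Cert is the total effect in every explanation of $\Sigma$. Under Equation (2) and Assumption 1, for almost every parameter value, it returns NA if and only if the effect is unrestricted.*

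This follows directly from Theorems 1 and 2. An explanation remains one when observed variables are treated as hidden, so the algorithm is also sound on any subset of $V$ containing $X$ and $Y$. The search is exhaustive, and we claim no polynomial running time.

## 5. The Minimum Number of Proxy Variables

Example 1 uses $2q+3$ treatments. We now show that no causal graph does better, whether its proxies are connected or disconnected.

**Theorem 3 (Optimality).** *Assume Equation (2), where $\mathcal M_0$ is any DAG in which $X$ is an ancestor of $Y$. If $p\le2q+2$, then for almost every parameter value the effect is unrestricted, even among explanations in which $Y$ has no children.*

Applied to Example 1 with one negative control removed, this shows that $2q$ cannot be replaced by $2q-1$ in Assumption 1. It also shows that the smallest systems covered by $\mathcal R1$, which have $2q+2$ treatments, generically cannot certify a nonzero effect.

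## 6. Conclusion

We have shown that second-order statistics can justify a proxy analysis with no assumption on the number or position of the hidden variables. With $2q$ disconnected negative controls, a graphical criterion separates the certified effects from the unrestricted ones, and this number of controls is optimal.

Our results concern population covariances in linear acyclic rank-faithful models. Finite-sample inference remains open. So does a complete criterion for graphs that violate Assumption 1, where Proxy-Cert is still sound.

## References

- Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.
- Dong, X., Huang, B., Ng, I., et al. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024.
- Draisma, J., Sullivant, S., and Talaska, K. Positivity for Gaussian graphical models. *Adv. Appl. Math.*, 50, 2013.
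- Entner, D., Hoyer, P., and Spirtes, P. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, 2013.
- Frot, B., Nandy, P., and Maathuis, M. Robust causal structure learning with some hidden variables. *JRSS B*, 81, 2019.
- Kummerfeld, E., Lim, J., and Shi, X. Data-driven automated negative control estimation (DANCE). arXiv:2210.00528, 2022.
- Kuroki, M. and Pearl, J. Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 2014.
- Lauritzen, S. *Graphical Models*. Oxford University Press, 1996.
- Mani, S., Spirtes, P., and Cooper, G. A theoretical study of Y structures for causal discovery. *UAI*, 2006.
- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.
- Perković, E., Textor, J., Kalisch, M., and Maathuis, M. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 18, 2018.
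- Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Ann. Statist.*, 30, 2002.
- Silva, R., Scheines, R., Glymour, C., and Spirtes, P. Learning the structure of linear latent variable models. *JMLR*, 7, 2006.
- Silva, R. and Shimizu, S. Learning instrumental variables with structural and non-Gaussianity assumptions. *JMLR*, 18, 2017.
- Spirtes, P., Richardson, T., Meek, C., Scheines, R., and Glymour, C. Using path diagrams as a structural equation modeling tool. *Sociol. Methods Res.*, 27, 1998.
- Sullivant, S., Talaska, K., and Draisma, J. Trek separation for Gaussian graphical models. *Ann. Statist.*, 38, 2010.
- Xie, F., Chen, Z., Luo, S., Miao, W., Cai, R., and Geng, Z. Automating the selection of proxy variables of unmeasured confounders. *ICML*, 2024.
- Zhang, J. Causal reasoning with ancestral graphs. *JMLR*, 9, 2008.
- Zhang, J. and Spirtes, P. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

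## A. Proofs

We use the following published results. A trek from $A$ to $B$ is a pair of directed paths, ending in $A$ and in $B$, whose sources coincide or are joined by a bidirected edge. A pair $(T_A,T_B)$ **t-separates** $A$ from $B$ if, in every such trek, the first path meets $T_A$ or the second meets $T_B$.

**(F1)** The maximal rank of $\Sigma_{A,B}$ over the parameters of a graph is the least $|T_A|+|T_B|$ over t-separating pairs (Sullivant et al., 2010; Draisma et al., 2013).

**(F2)** A partial covariance vanishes for all parameters if and only if the corresponding m-separation holds (Spirtes et al., 1998). As it is a rational function, vanishing on an open set is enough.

**(F3)** Let $O$ and $H$ be disjoint vertex sets of a DAG. There is a MAG on $O$, possibly with undirected edges, whose m-separations given $K$ are the d-separations given $K\cup H$. Its edge between $u$ and $v$ has a tail at $u$ if and only if $u\in\mathrm{An}(\{v\}\cup H)$. Adjacency of $u$ and $v$ is equivalent to each of the following (Richardson & Spirtes, 2002, Section 4).

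- There is an *inducing path* between them: its interior vertices in $O\cup H$ are colliders, and its colliders lie in $\mathrm{An}(\{u,v\}\cup H)$.
- The moral graph of $\mathrm{An}(\{u,v\}\cup H)$ has a path between them with no interior vertex in $O\cup H$.

**(F4)** A directed MAG generates exactly the positive definite matrices that satisfy its m-separations. Its parameters are rational functions of the matrix, and its edge coefficients are the regressions on the parents. An undirected part of a MAG carries an undirected Gaussian graphical model. Equivalent MAGs have the same adjacencies and unshielded colliders (Richardson & Spirtes, 2002; Zhang & Spirtes, 2005).

**(F5)** Any two equivalent directed MAGs are linked by a sequence of equivalent directed MAGs in which each step exchanges $u\to w$ and $u\leftrightarrow w$. The exchanged edge $u\to w$ is not visible, and is the only directed path from $u$ to $w$ (Zhang & Spirtes, 2005, Lemma 1 and Theorem 3).

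**(F6)** A chordal graph has an acyclic orientation with no unshielded collider in which a prescribed vertex has no parents. The resulting DAG has the same Gaussian model as the undirected graph (Lauritzen, 1996).

### A.1. Auxiliary Lemmas

**Lemma 1.** *Let $(T_A,T_B)$ be a smallest pair that t-separates $A$ from $B$, of size $r$. Let $P$ be the set of vertices with a directed path to $A$ containing no vertex of $T_A$. Define $Q$ likewise from $B$ and $T_B$. Then $P\cap Q=\emptyset$. At any parameter with $\mathrm{rk}\,\Sigma_{A,B}=r$, the following hold, where $x=(\beta_{v\to w})_w$ is the effect vector of a vertex $v$.*

- *(a) If $v\notin P$, then $x_A\in\mathrm{col}\,\Sigma_{A,B}$. If $v\notin Q$, then $x_B\in\mathrm{col}\,\Sigma_{B,A}$.*
- *(b) If $v\notin P\cup Q$, then $x_B^\top\Sigma_{A,B}^+x_A=0$.*
- *(c) Suppose $P\cup Q=\mathrm{An}(A\cup B)$. Put $\bar P=P\cup T_A\supseteq A$, $\bar Q=Q\cup T_B\supseteq B$ and $H=\bar P\cap\bar Q$. Then $H\subseteq T_A\cup T_B$, $|H|=r$ and $\Sigma_{\bar P,\bar Q}=\Sigma_{\bar P,H}\Sigma_{H,H}^{-1}\Sigma_{H,\bar Q}$.*

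*Proof.* By t-separation, $P$ and $Q$ are disjoint and no bidirected edge joins them.

Add two new roots $v'$ and $v''$ whose only child is $v$, with coefficient $1$ and small variance $s$. Lower $\Omega_{vv}$ by $2s$, so that the old covariances are unchanged. If $v\notin P$, the same pair t-separates $A$ from $B\cup\{v''\}$. The new column $sx_A$ therefore does not raise the rank. With the symmetric argument, this proves (a).

If $v\notin P\cup Q$, the pair t-separates $A\cup\{v'\}$ from $B\cup\{v''\}$. So
$$\begin{pmatrix}\Sigma_{A,B}&sx_A\\ sx_B^\top&0\end{pmatrix}$$
has rank $r$. Its Schur complement vanishes, which proves (b).

For (c), minimality gives $T_A\cup T_B\subseteq\mathrm{An}(A\cup B)$. On this ancestral set, $\Omega$ is block diagonal with blocks $P$ and $Q$. Parents of $P$ lie in $\bar P$, and parents of $Q$ lie in $\bar Q$. The precision matrix $(I-\Lambda)^\top\Omega^{-1}(I-\Lambda)$ of the ancestral set is thus a sum of matrices supported on $\bar P\times\bar P$ and $\bar Q\times\bar Q$. This gives the factorization. Disjointness of $P$ and $Q$ gives $H\subseteq T_A\cup T_B$, and the rank gives $|H|\ge r$. ∎

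Let $F$ be as in $\mathcal R4$. A **bisection** is a partition of $N^+$ into two sets of size $q+1$. A vector $y$ **fits** a set $A$ if $y_A\in\mathrm{col}\,F_A$. It is **admissible** if it fits at least one side of every bisection.

**Lemma 2.** *An admissible vector that fits both sides of some bisection lies in $\mathrm{col}\,F$.*

*Proof.* Write $y_A=F_A\eta$ and $y_B=F_B\eta'$, and suppose $\eta\ne\eta'$. Choose $a\in A$ and $b\in B$ with $F_a(\eta-\eta')\ne0$ and $F_b(\eta-\eta')\ne0$, and exchange them. The $q$ rows in $A\setminus\{a\}$ force the coefficient vector $\eta$, which fails at $b$. The other side fails in the same way. This contradicts admissibility. ∎

For a vector $x$ indexed by $V$, write $\tilde x=x_{N^+}-\Sigma_{N^+,C}\Sigma_{C,C}^{-1}x_C$. We apply this operation to matrices column by column.

**Lemma 3.** *Under conditions 1 and 2 of $\mathcal R4$, there is a real matrix $L$ with $q$ columns such that $\Sigma_{n,v}=L_nL_v^\top$ for all $n\in N$ and $v\in V\setminus\{n\}$. Moreover, $\mathrm{col}\,L_N=\mathrm{col}\,F_N$, $\mathrm{col}\,\tilde L=\mathrm{col}\,F$, and $\Sigma-LL^\top=\mathrm{diag}(S,\Psi_{N,N})$.*

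*Proof.* Let $B\subseteq N$ have size $q+1$, and let $A=N^+\setminus B$. The matrix $\Sigma_{A,B\cdot C}=F_AF_B^\top$ has rank $q$, and its rows are combinations of rows of $\Sigma_{V\setminus B,B}$. By condition 1, the two matrices have the same row space. Hence $\Sigma_{B,O}=F_BR$ for some $R$. Sets $B$ that share $q$ elements give the same $R$, so $\Sigma_{N,O}=F_NR$.

Let $R_C$ be the columns of $R$ indexed by $C$, and put $\Phi=I+R_C\Sigma_{C,C}^{-1}R_C^\top$. For distinct $n,n'\in N$, condition 2 gives $\Sigma_{n,n'}=F_n\Phi F_{n'}^\top$, and also $\Sigma_{n,n}=\Psi_{nn}+F_n\Phi F_n^\top$. Take $L_N=F_N\Phi^{1/2}$ and $L_O=R^\top\Phi^{-1/2}$. Substitution gives $S=\Sigma_{O,O}-L_OL_O^\top$.

Finally, $\tilde L_mL_n^\top=\Sigma_{m,n\cdot C}=F_mF_n^\top$ for $m\in N^+$ and $n\in N\setminus\{m\}$. There are at least $q$ such $n$, so $\tilde L=F\Phi^{-1/2}$. ∎

**Lemma 4.** *If $\mathcal R4$ accepts $N$, then the parameter of any explanation has an open neighborhood on which all observed submatrices have constant rank and $\mathcal R4$ accepts $N$ with the same $i,j,C$.*

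*Proof.* By rank-faithfulness the ranks are maximal, hence locally constant. This covers condition 1. Once condition 2 is shown, condition 3 follows from Lemma 3 and continuity.

Put $\Xi=\Sigma_{N^+,N^+\cdot C}$. Its minors are minors of $\Sigma$ divided by $\det\Sigma_{C,C}$. So, near the given parameter, its minors on disjoint index sets vanish at size $q+1$ and are nonzero at size $q$. For $u\in N^+$, choose disjoint $q$-sets $A,B\subseteq N^+\setminus\{u\}$, and let $e$ be the remaining element. Define
$$\gamma_u=\Xi_{u,B}\,\Xi_{A,B}^{-1}\,\Xi_{A,u}.$$
Since $\Xi_{A\cup\{e\},B\cup\{u\}}$ has rank $q$, exchanging $e$ with an element of $A$ leaves $\Xi_{A,B}^{-1}\Xi_{A,u}$ unchanged, and hence also $\gamma_u$. By symmetry, $\gamma_u$ is unchanged by exchanges with $B$. These exchanges connect all choices, so $\gamma_u$ is well defined.

Let $\Xi^*$ be $\Xi$ with diagonal $(\gamma_u)$. Take any set $J$ of $q+1$ columns. The rows outside $J$ have rank $q$ on these columns, and the definition of $\gamma_u$ puts each row $u\in J$ in their span. Thus $\mathrm{rk}\,\Xi^*=q$.

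At the given parameter $\Xi^*=FF^\top$. By continuity, $\Xi^*$ stays positive semidefinite and $\Xi-\Xi^*$ stays positive diagonal. Any $q$ rows of a factor of $\Xi^*$ are independent, because the minors of size $q$ above are nonzero. ∎

**Lemma 5.** *Let $u\to w$ be an edge of a directed MAG $\mathcal M$ that is not visible. Let $\mathcal M^*$ be $\mathcal M$ with $u\leftrightarrow w$ added. Given parameters of $\mathcal M^*$, let $c$ be supported on $\Delta=\Delta(u,w)$, with $c_u=1$ and $(\Omega c)_d=0$ for $d\in\Delta\setminus\{u\}$. For real $t$, put $E_t=I-te_wc^\top$. Then*
$$(I-\Lambda,\ \Omega)\mapsto\big(E_t(I-\Lambda),\ E_t\Omega E_t^\top\big)$$
*gives parameters of $\mathcal M^*$ with the same covariance matrix, and adds $t\,c_X\,\beta_{w\to Y}$ to $\beta_{X\to Y}$. Moreover, $\mathcal M^*$ and $\mathcal M$ generate the same covariance matrices.*

*Proof.* In $\mathcal M$, every vertex with an edge into $\Delta$ is adjacent to $w$. Since $\mathcal M$ is ancestral, a parent of $\Delta$ is then a parent of $w$. Suppose $z\notin\Delta$ and $z\leftrightarrow d$ for some $d\in\Delta$. The edge $z\to w$ would put $z$ in $\Delta$, and $w\to z$ would make $d$ an ancestor of $z$. So $z\leftrightarrow w$.

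The map adds $tc^\top(I-\Lambda)$ to row $w$ of $\Lambda$. It subtracts $t(\Omega c)_z$ from $\Omega_{wz}$ for $z\ne w$. By the previous paragraph, both changes respect $\mathcal M^*$. The covariance matrix is unchanged because $E_t$ cancels. The formula for the effect follows from $E_t^{-1}=I+te_wc^\top$.

Finally, $(\Omega c)_u=c^\top\Omega c>0$. So some $t$ makes $\Omega_{uw}=0$, which gives parameters of $\mathcal M$. ∎

This is a linear form of the observation of Zhang (2008) that an invisible edge may be confounded.

**Lemma 6.** *Consider Equation (2) with any directed MAG that has no arrowhead at $X$. Put $b=(\Sigma_0)_{X,Y}/(\Sigma_0)_{X,X}$ and suppose $L_Y\ne bL_X$. There is a graph that generates the same family of observed covariances, and that generates $\Sigma$ with any prescribed effect of $X$ on $Y$. It gives $Y$ no new children.*

*Proof.* Reverse each edge $U_l\to X$. Join any two of $X,U_1,\dots,U_q$ by a bidirected edge. For any coefficient vector $\eta$ on $X\to U$, the covariance of $(X,U)$ can be any positive definite matrix, and $(X,U)$ is uncorrelated with the other errors. Keeping the other equations therefore reproduces $\Sigma$. Conversely, whitening $U$ and regressing $X$ on $U$ turns any model on the new graph into one of the form (2).

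Since $Y-bX-(L_Y-bL_X)U$ is a combination of the other errors, the new effect is $b+(L_Y-bL_X)\eta$. This takes every real value. ∎

### A.2. Proof of Proposition 1

Fix an explanation and work on the neighborhood $\Theta$ from Lemma 4. Put $D=N^+\cup C$.

**Step 1: the bisections.** For a bisection $(A,B)$, block elimination turns $\Sigma_{A\cup C,B\cup C}$ into $\mathrm{diag}(F_AF_B^\top,\Sigma_{C,C})$. So this matrix has rank $q+|C|$, and $x_{A\cup C}$ lies in its column space exactly when $\tilde x$ fits $A$. Apply Lemma 1 to the pair $(A\cup C,B\cup C)$. Since $P\cap Q=\emptyset$ for each bisection, part (a) shows that $\tilde x$ is admissible for every effect vector $x$.

Suppose $v\notin P\cup Q$ for some bisection, and let $x$ be its effect vector. Then $\tilde x$ fits both sides, so $\tilde x=F\eta$ by Lemma 2. Lemma 1(b) gives
$$\eta^\top\eta+x_C^\top\Sigma_{C,C}^{-1}x_C=0 .$$
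Hence $x_D=0$. The sets $P$ and $Q$ depend only on the graph, so this holds throughout $\Theta$. The effect of an ancestor is a nonzero polynomial in the parameters, so $v\notin\mathrm{An}(D)$.

Thus Lemma 1(c) applies to every bisection. Each $h\in\mathrm{An}(D)$ lies in $\bar P$ or $\bar Q$, and so can be added to the rows or to the columns without raising the rank. Therefore $\tilde x$ is also admissible for $x=\Sigma_{V,h}$ with $h\in\mathrm{An}(D)$.

**Step 2: one separator for all variables.** Fix $B\subseteq N$ with $|B|=q+1$, and now put $A=V\setminus B$. By Lemma 3, $\Sigma_{A,B}=L_AL_B^\top$, and $L_B$ has rank $q$. So does $L_{A\cap D}$, since the rows of $\tilde L_{N^+\setminus B}$ are combinations of its rows. We claim:

$$\text{if }x_A=L_A\eta,\quad x_B=L_B\eta'\quad\text{and }\tilde x\text{ is admissible, then }\eta=\eta'.\tag{5}$$

Indeed, put $y=x-L\eta$. Then $\tilde y$ is admissible, because $\tilde L\eta\in\mathrm{col}\,F$. It vanishes on $N^+\setminus B$ and equals $L_B(\eta'-\eta)\in\mathrm{col}\,F_B$ on $B$. By Lemma 2 it lies in $\mathrm{col}\,F$. As it has $q+1$ zero entries, it is zero. This proves (5).

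Apply Lemma 1 to $(A,B)$. If $v\notin P\cup Q$, then part (a) and (5) show that its effect vector is $L\eta$ on $V$. Part (b) gives $\eta^\top\eta=0$. As before, $v\notin\mathrm{An}(V)$. Part (c) now gives a set $H$ of $q$ vertices, the same throughout $\Theta$, with
$$L_AL_B^\top=\Sigma_{A,H}\Sigma_{H,H}^{-1}\Sigma_{H,B}.\tag{6}$$

The pair $(T_A,T_B)$ still t-separates $A\cap D$ from $B$ after its vertices outside $\mathrm{An}(D)$ are deleted. Since $\mathrm{rk}\,\Sigma_{A\cap D,B}=q$, there are no such vertices. Hence $H\subseteq\mathrm{An}(D)$.

By (6), $\mathrm{col}\,\Sigma_{A,H}=\mathrm{col}\,L_A$ and $\mathrm{col}\,\Sigma_{B,H}=\mathrm{col}\,L_B$. By Step 1, (5) applies to each column of $\Sigma_{V,H}$. So $\Sigma_{V,H}=LG$ for a square matrix $G$, and (6) gives $G\Sigma_{H,H}^{-1}G^\top=I$. Therefore, throughout $\Theta$,
$$\Sigma_{V,V\cdot H}=\Sigma-LL^\top=\mathrm{diag}(S,\Psi_{N,N}).$$
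This matrix is positive definite, so $H$ contains no observed variable. This proves (b), and (F2) gives (a).

**Step 3: faithfulness given $H$.** By (4), the equation $S_{u,v\cdot K}=0$ is a rank constraint on $\Sigma$. It therefore holds at the given parameter if and only if it holds throughout $\Theta$. By Step 2 and (F2), this is equivalent to m-separation by $K\cup H$. ∎

### A.3. Proof of Theorem 1

**Step 1: $\beta^{\mathcal M}$ is the same for all equivalent directed MAGs.** By (F4), $\beta^{\mathcal M}$ is the total effect in the unique model on $\mathcal M$ with covariance $S$. By (F5), it suffices to compare $\mathcal M_1$, which contains $u\to w$, with $\mathcal M_2$, which contains $u\leftrightarrow w$.

Apply Lemma 5 to $\mathcal M_1$. There is no second directed path from $u$ to $w$, so $u$ has no child in $\Delta$. The map therefore adds $t$ to $\Lambda_{wu}$. The choice $t=-\Lambda_{wu}$ gives the parameters of $\mathcal M_2$, and changes the effect by $t\,c_X\,\beta_{w\to Y}$.

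If this change were nonzero, then $X\in\Delta(u,w)$ and $w\in\mathrm{An}(Y)$. In that case $\Delta(X,w)=\Delta(u,w)$, so $X\to w$ is not visible. This contradicts (ii).

**Step 2: $X$ is not an ancestor of $H$.** Fix an explanation and take $H$ from Proposition 1. For graphical arguments, replace each bidirected edge of the explanation by a hidden common parent. This gives a DAG $\mathcal G$ with the same separations and ancestral relations among the original vertices.

Let $\mathcal M'$ be the MAG that (F3) assigns to $\mathcal G$, $O$ and $H$. By Proposition 1(c), it is equivalent to $\mathcal M$. Put $J=O\cap\mathrm{An}_{\mathcal G}(H)$. The vertices of $J$ carry no arrowheads, and the undirected edges are exactly the edges inside $J$.

Every cycle in a directed MAG has a collider, at its last vertex in a topological order. Since $\mathcal M'$ and $\mathcal M$ have the same adjacencies and unshielded colliders, the subgraph on $J$ has no chordless cycle of length at least four. Orient it by (F6), giving $X$ no parents if $X\in J$. This preserves the Gaussian model, so the result $\mathcal M''$ is a directed MAG equivalent to $\mathcal M$. If $X\in J$, then $\mathcal M''$ has no arrowhead at $X$, contrary to (i). Hence $X\notin\mathrm{An}_{\mathcal G}(H)$.

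**Step 3: a separation.** Let $v\ne X$ be an ancestor of $Y$ in $\mathcal M''$ and a descendant of $X$ in $\mathcal G$. Let $K$ be its set of parents in $\mathcal M''$. Add to $\mathcal G$ a root $\iota$ whose only child is $X$. We claim that $K\cup H$ separates $\iota$ from $v$.

Let $\mathcal M^+$ be the MAG from (F3) on $O\cup\{\iota\}$. Its subgraph on $O$ is $\mathcal M'$. We first show that $\iota$ and $v$ are not adjacent, adapting Zhang's (2008) argument for visible edges.

Suppose they are adjacent. An inducing path between them has a collider at $X$. Its remainder is an inducing path between $X$ and $v$ with an arrowhead at $X$. So $X\to v$ is an edge of $\mathcal M''$, and it is visible by (ii). Hence there is a path $w_1\leftrightarrow\dots\leftrightarrow w_m=X$ inside $K$, with $m\ge1$, and a vertex $z$ that is not adjacent to $v$ and has an edge into $w_1$.

No $w_l$ lies in $J$, since it equals $X$ or has a bidirected edge. So these edges are also edges of $\mathcal M'$, and each $w_l$ is an ancestor of $v$ in $\mathcal G$.

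Each of these edges comes from an inducing path. An inducing path between $u$ and $u'$ that leaves $u$ by an outgoing edge makes $u$ an ancestor of $\{u'\}\cup H$; to see this, follow it to its first collider or its end. So the inducing paths have arrowheads at the $w_l$.

Joining all of them gives a walk from $z$ to $v$ inside $\mathrm{An}(\{z,v\}\cup H)$ on which every interior occurrence of a vertex of $O\cup H$ is a collider. Skipping the colliders gives a walk in the moral graph whose interior avoids $O\cup H$. By (F3), $z$ and $v$ are adjacent, a contradiction.

Now take a directed path from $\iota$ to $v$. It avoids $\mathrm{An}(H)$, so its consecutive vertices in $O\cup\{\iota\}$ are joined by directed edges of $\mathcal M^+$. Thus $\iota$ is an ancestor of $v$ in $\mathcal M^+$ but not a parent, and $v$ has no undirected edge. In an ancestral graph, such a vertex is m-separated from $v$ by the parents of $v$. This proves the claim.

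**Step 4: the effects.** Let $x=(\beta_{X\to v})_{v\in O}$ be the effect vector in the explanation. Give $\iota\to X$ coefficient $1$ and give $\iota$ variance $s$. By Step 2, $H$ is unchanged and uncorrelated with $\iota$. Given $H$, the covariance of $O$ is then $S^{(s)}=S+sxx^\top$, and its covariance with $\iota$ is $sx$. For $v$ as in Step 3, the separation gives
$$x_v=S^{(s)}_{v,K}\big(S^{(s)}_{K,K}\big)^{-1}x_K .$$
Letting $s\to0$ yields $x_v=S_{v,K}S_{K,K}^{-1}x_K$. This is the recursion that defines the total effects in $\mathcal M''$.

If $v$ is not a descendant of $X$ in $\mathcal G$, then by (F3) and Step 2 it is not one in $\mathcal M''$, and both effects are zero. Induction over the ancestors of $Y$ in $\mathcal M''$ gives $\beta_{X\to Y}=\beta^{\mathcal M''}$. By Step 1, this equals $\beta^{\mathcal M}$. ∎

### A.4. Proof of Theorem 2

For almost every parameter value, the generating model is rank-faithful, and the vanishing partial covariances of $\Sigma_0$ are the m-separations of $\mathcal M_0$.

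(a) Condition 1 of $\mathcal R4$ holds because $N$ is isolated. The graph $\mathcal M$ is not complete, since otherwise it is equivalent to a complete DAG with $X$ first. So some $i,j\in O$ are m-separated by some $C\subseteq O$. Conditioning on $U$ gives
$$\Sigma_{N^+,N^+\cdot C}=(\Sigma_0)_{N^+,N^+\cdot C}+L'\,\mathrm{Cov}(U\mid C)\,L'^\top,$$
where $L'=L_{N^+}-(\Sigma_0)_{N^+,C}(\Sigma_0)_{C,C}^{-1}L_C$. The first term is positive diagonal, and $\mathrm{Cov}(U\mid C)$ is positive definite. For almost every $L$, any $q$ rows of $L'$ are independent. This gives condition 2. Substitution gives $S=(\Sigma_0)_{O,O}$, so condition 3 holds and Theorem 1 applies.

(b) Let $\mathcal M_1$ be an equivalent directed MAG that violates (i) or (ii), with $N$ added as isolated vertices. By (F4), it generates the same matrices $\Sigma_0$ as $\mathcal M_0$. The change of parameters is a diffeomorphism, so it preserves null sets.

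If (i) fails, apply Lemma 6. Its condition $L_Y\ne bL_X$ holds almost everywhere.

If (ii) fails, some edge $X\to w$ of $\mathcal M_1$ is not visible and has $w\in\mathrm{An}(Y)$. Then $\beta_{w\to Y}\ne0$ almost everywhere. Apply Lemma 5 with $u=X$. For each $t$, attach $U$ with loadings $(I-\Lambda_t)L$, where $\Lambda_t$ is the new coefficient matrix. This reproduces $\Sigma$, and the effect takes every real value as $t$ varies.

In both cases the new graph generates the same family of observed covariances as the generating graph. It therefore entails every rank constraint of $\Sigma$, and the new models are explanations.

It remains to make $Y$ childless. The two nonvanishing conditions above are open. So the construction also applies after the error variance of $Y$ is lowered by a small $s>0$. In the resulting model, rename $Y$ as a hidden variable $Y^*$, and set $Y=Y^*+e$ with $\mathrm{Var}(e)=s$. This generates $\Sigma$ with the same effect.

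Since $Y$ has no children in $\mathcal M_0$, the generating family is closed under rescaling $Y$ and adding independent noise to it. Every covariance matrix of the enlarged graph thus lies in that family, and rank-faithfulness is preserved. ∎

### A.5. Proof of Theorem 3

Let $r_0(A,B)$ be the generic rank of $(\Sigma_0)_{A,B}$. If a t-separating pair omits some $U_l$, the treks $a\leftarrow U_l\to b$ force $A\subseteq T_A$ or $B\subseteq T_B$. If it contains all of $U$, the rest must t-separate in $\mathcal M_0$. So, by (F1), the generic rank of $\Sigma_{A,B}$ is
$$\min\{|A|,\ |B|,\ q+r_0(A,B)\}.\tag{7}$$

Take a rank-faithful parameter, and consider a vanishing minor with rows $A$ and columns $B$. Put $C=A\cap B$. Since $r_0(A,B)\ge|C|$, both $A\setminus C$ and $B\setminus C$ have at least $q+1$ elements. As $|V|\le2q+3$, they have exactly $q+1$, and $r_0(A,B)=|C|\le1$. Thus $C$ d-separates $A\setminus C$ from $B\setminus C$ in $\mathcal M_0$, and at most one vertex lies outside $A\cup B$.

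Let $K=\mathrm{An}(X)$ in $\mathcal M_0$. In the moral graph of $K$, turn each 2-connected component into a clique. The result is chordal. Orient it by (F6) so that $X$ has no parents, and let $\mathcal M_1$ be $\mathcal M_0$ with its subgraph on $K$ replaced by this DAG. The marginal of $\Sigma_0$ on $K$ is Markov to the moral graph, and the other equations are unchanged. So $\mathcal M_1$ generates $\Sigma_0$, and with $U$ attached it generates $\Sigma$.

We check that each separation above holds in $\mathcal M_1$. The set $J=\mathrm{An}(A\cup B)$ in $\mathcal M_0$ is either $V$ or $V$ minus one childless vertex. Every vertex of $K$ has a child, since $X$ is an ancestor of $Y$. Hence $K\subseteq J$, and $J$ is also ancestral in $\mathcal M_1$.

The set $C$ separates $A\setminus C$ from $B\setminus C$ in the moral graph of $J$ under $\mathcal M_0$. Passing to $\mathcal M_1$ adds edges to this moral graph only between vertices already joined by two internally disjoint paths. Such edges cannot destroy a separation by at most one vertex. So the d-separation holds in $\mathcal M_1$, and by (7) the minor vanishes for all parameters of the new model.

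The new model is therefore an explanation of $\Sigma$. In $\mathcal M_1$, the treatment $X$ has no parents and $Y$ has no children. Since $L_Y\ne bL_X$ almost everywhere, Lemma 6 shows that the effect is unrestricted. ∎
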